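\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newcommand{\np}{\textsf{NP}}

\title{Making Room for New Candidates:\\
A Short Proof of the Dichotomy for $K$-Approval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ new candidates are about to join a $K$-approval election, one may ask
whether a given initial candidate can still be a cowinner. Chevaleyre, Lang,
Maudet, Monnot and Xia proved that, for unweighted voters, this can be decided
in polynomial time if $K\le 2$ or $k\le 2$, and is \np-complete for all fixed
$K,k\ge 3$. We give a short proof of the whole dichotomy. Once the question is
restated as a covering problem on lists, one flow network settles all the
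polynomial cases, and one reduction settles all the hard ones.
\end{abstract}

\section{Introduction}\label{intro}

A hiring committee has ranked its applicants, and then learns that a few late
applications will be accepted. Its members will not change their minds about
the people they have already compared, but each of them may rank the latecomers
anywhere. Which of the original applicants still have a chance?

This is a special case of the possible winner problem of Konczak and Lang
\cite{KL05}. It was introduced in \cite{CLMM10}, and studied in depth by
Chevaleyre, Lang, Maudet, Monnot and Xia \cite{CLMMX}. Their main result
classifies $K$-approval with $k$ new candidates: recognizing possible cowinners
takes polynomial time if $\min(K,k)\le 2$, and is \np-complete for every other
fixed pair $(K,k)$. Their proof has separate arguments for $K=1$, for $k=1$,
for $K=2$, for $k=2$ and for $K=k=3$, and two more reductions to raise $K$ and
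$k$.

The present paper proves the same result with two cases only. New candidates
push the approved candidates of a vote out in a prescribed order, starting from
position $K$. A vote can therefore be replaced by a list of at most $\min(K,k)$
candidates, of which a prefix is removed, and the new candidates can be replaced
by a bound on the total number of removals. The cases $K\le2$ and $k\le2$ thus
become one problem, which a counting argument turns into a flow problem. The
only results we use without proof are the integral maximum flow theorem and the
\np-completeness of 3-dimensional matching.

Section~\ref{background} fixes notation, and Section~\ref{possible} states the
problem and the theorem. Section~\ref{kapp} contains the entire proof.
Section~\ref{related} compares it with the original one and identifies the
ideas that it borrows. Section~\ref{conclu} concludes.

\section{Background and notation}\label{background}

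A \emph{vote} over a finite set of candidates is a linear order on that set, and
a \emph{profile} is a sequence $P=\langle V_1,\dots,V_n\rangle$ of $n\ge1$
votes. Under \emph{$K$-approval}, where $K\ge1$, each vote \emph{approves} its
first $K$ candidates. The \emph{score} $S_K(x,P)$ is the number of votes that
approve $x$, and the \emph{cowinners} are the candidates of highest score. We
write $z^+$ for $\max(0,z)$.

The two classical facts that we need are the following.
\begin{itemize}
\item In a network with nonnegative integer capacities (parallel arcs allowed),
an integral maximum flow exists and can be found in polynomial time
\cite{FF62,EK72}.
\item The problem \textsc{3-DM} is \np-complete \cite[problem SP1]{GJ79}. Its
input consists of disjoint sets $A,B,C$ of the same size $q\ge1$ and a set
$T\subseteq A\times B\times C$. It asks whether $T$ contains a \emph{perfect
matching}, that is, $q$ pairwise disjoint triples.
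\end{itemize}

\section{Possible cowinners with new candidates}\label{possible}

Let $X$ be the set of initial candidates, $P_X$ a profile over $X$, and
$Y=\{y_1,\dots,y_k\}$ a set of $k\ge1$ new candidates. An \emph{extension} of
$P_X$ is a profile over $X\cup Y$ that becomes $P_X$ when the candidates of $Y$
are deleted.

\begin{defin}[\cite{CLMMX}]
A candidate $x^*\in X$ is a \emph{possible cowinner} if it is a cowinner in some
extension of $P_X$. The problem \textsc{PcWNC} is to decide this, given $X$,
$P_X$, $x^*$, and $k$ in unary.
\end{defin}

\begin{theorem}[\cite{CLMMX}]\label{main}
\textsc{PcWNC} for $K$-approval is
\begin{enumerate}
\item solvable in polynomial time when $K\le2$ or $k\le2$, even if the other
parameter is part of the input;
\item \np-complete for every fixed pair with $K\ge3$ and $k\ge3$.
\end{enumerate}
\end{theorem}

If $|X|\le K$, ranking the new candidates last makes every vote approve $x^*$,
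so the answer is yes. From now on we assume $|X|>K$.

\section{$K$-approval}\label{kapp}

\subsection{From votes to lists}\label{lists}

Let $s=S_K(x^*,P_X)$, and define the \emph{demand} of $x\in X$ as
\[
d(x)=\bigl(S_K(x,P_X)-s\bigr)^+ .
\]
The \emph{list} of a vote is obtained by reading its positions $K,K-1,\dots,1$
in this order, stopping early on reaching $x^*$ (which is not included) or after
$k$ entries. So a list has at most $\min(K,k)$ entries. Lists of different
voters are regarded as distinct.

Suppose that we choose a prefix, possibly empty, of every list. We say that $x$
is \emph{removed} once for each chosen prefix that contains it. The choice is a
\emph{cover} if every $x\in X$ is removed at least $d(x)$ times. Its \emph{cost}
is the total number of removals.

\begin{lemma}\label{cover}
The candidate $x^*$ is a possible cowinner if and only if there is a cover of
cost at most $ks$.
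\end{lemma}

\begin{proof}
If an extended vote approves $t$ new candidates, then $t\le k$, and the initial
candidates that it approves are those originally in the first $K-t$ positions.

Take an extension in which $x^*$ is a cowinner. If $x^*$ has lost its approval
in some vote, move all new candidates to the bottom of that vote. Then $x^*$
gains a point and nobody gains more than one, so $x^*$ remains a cowinner. We
may thus assume that $x^*$ keeps its $s$ approvals. In each vote, the candidates
who lose their approval now form a prefix of the list. These prefixes are a
cover, since no initial candidate ends with more than $s$ points. Their cost is
the total score of the new candidates, which is at most $ks$.

Conversely, take a cover whose prefixes have lengths $t_1,\dots,t_n$, with
$\sum_i t_i\le ks$. Write the sequence $y_1,\dots,y_k$ out $s$ times. Give its
first $t_1$ terms to the first voter, the next $t_2$ to the second, and so on.
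Since $t_i\le k$, no voter receives the same candidate twice. Let each voter put
the candidates received on top, and the other new candidates at the bottom.
Exactly the chosen prefixes lose their approval. Hence $x^*$ has score $s$, and
every other candidate, initial or new, has score at most $s$.
\end{proof}

\subsection{At most two approvals, or at most two new candidates}\label{easy}

In this subsection $\min(K,k)\le2$, so every list has at most two entries. Let
$f(x)$ be the number of lists that begin with $x$. Any cover must remove $x$ as
a \emph{second} entry at least
\[
r(x)=\bigl(d(x)-f(x)\bigr)^+
\]
times. The only real decision is where to make these forced removals. Call a set
$Z$ of two-entry lists \emph{admissible} if, for every $x\in X$, exactly $r(x)$
of its lists have second entry $x$. Let $f_Z(x)$ be the number of lists of $Z$
that begin with $x$.

\begin{lemma}\label{count}
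There is a cover of cost at most $ks$ if and only if some admissible set $Z$
satisfies
\begin{equation}\label{cost}
\sum_{x\in X}\max\bigl(d(x),f_Z(x)\bigr)\le ks .
\end{equation}
\end{lemma}

\begin{proof}
Given a cover, pick for each $x$ exactly $r(x)$ lists from which $x$ is removed
as second entry. They form an admissible set $Z$. Their first entries are
removed too, so the cover removes each $x$ at least $f_Z(x)$ times, as well as
at least $d(x)$ times. Its cost is therefore at least the sum in~\eqref{cost}.

Conversely, given an admissible $Z$, remove both entries of all its lists. This
removes each $x$ exactly $r(x)+f_Z(x)$ times. If that is less than $d(x)$, make
up the difference by removing just the first entry from lists outside $Z$ that
begin with $x$. There are $f(x)-f_Z(x)$ such lists, which is enough because
$r(x)+f(x)\ge d(x)$. We obtain a cover in which $x$ is removed
\[
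\max\bigl(d(x),\,r(x)+f_Z(x)\bigr)=\max\bigl(d(x),f_Z(x)\bigr)
\]
times; the equality holds because $r(x)>0$ implies
$r(x)+f_Z(x)\le r(x)+f(x)=d(x)$. Its cost is the sum in~\eqref{cost}.
\end{proof}

\begin{prop}\label{poly}
On instances with $\min(K,k)\le2$, \textsc{PcWNC} for $K$-approval is solvable
in polynomial time, with $K$ and $k$ part of the input.
\end{prop}

\begin{proof}
Let $\beta=ks-\sum_x d(x)$. Inequality~\eqref{cost} can be rewritten as
\begin{equation}\label{excess}
\sum_{x\in X}\bigl(f_Z(x)-d(x)\bigr)^+\le\beta .
\end{equation}
By Lemmas~\ref{cover} and~\ref{count}, we must decide whether some admissible
$Z$ satisfies~\eqref{excess}. If $\beta<0$, none does. Otherwise, build a
network with a source $\sigma$, a sink $\tau$, an overflow node $\omega$, and
two nodes $x',x''$ for each $x\in X$. Its arcs are:
\begin{itemize}
\item $\sigma\to x''$ with capacity $r(x)$, for each $x$;
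\item $b''\to a'$ with capacity $1$, for each two-entry list $(a,b)$;
\item $x'\to\tau$ with capacity $d(x)$ and $x'\to\omega$ with capacity $\beta$,
for each $x$;
\item $\omega\to\tau$ with capacity $\beta$.
\end{itemize}
An integral flow of value $\sum_x r(x)$ saturates the arcs leaving $\sigma$, so
the lists whose arcs it uses form an admissible set $Z$. The node $x'$ receives
$f_Z(x)$ units, of which at least $(f_Z(x)-d(x))^+$ must go through $\omega$.
This gives~\eqref{excess}. Conversely, an admissible $Z$
satisfying~\eqref{excess} gives a flow of this value: send one unit from
$\sigma$ through the arc of each list of $Z$, and let each $x'$ pass as much as
it can directly to $\tau$ and the rest through $\omega$. So $x^*$ is a possible
cowinner exactly when the maximum flow has value $\sum_x r(x)$.
\end{proof}

\begin{example}
Let $K=k=2$ and $X=\{x^*,a,b,c\}$, and take six votes that begin with
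\[
x^*c,\quad x^*c,\quad ab,\quad ab,\quad ab,\quad ac .
\]
Their lists are $(c),(c),(b,a),(b,a),(b,a),(c,a)$. Here $ks=4$, $d(a)=2$ and
$d(b)=d(c)=1$. The only nonzero value of $r$ is $r(a)=2$. If $Z$ consists of two
lists $(b,a)$, the sum in~\eqref{cost} is $5$, which is too large. If it
consists of $(b,a)$ and $(c,a)$, the sum is $4$. Accordingly, putting $y_1y_2$
on top of the last two votes leaves all six candidates tied with two points.
\end{example}

\subsection{At least three approvals and three new candidates}\label{hard}

\begin{prop}\label{npc}
For all fixed $K\ge3$ and $k\ge3$, \textsc{PcWNC} for $K$-approval with $k$ new
candidates is \np-complete.
\end{prop}

\begin{proof}
An extension is a certificate, so the problem is in \np. Take an instance of
\textsc{3-DM}, and put $h=\max(q,|T|)$ and $s=3h$. Adding a triple made of three
fresh elements does not change the answer. Do so until $A$, $B$ and $C$ have
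size $kh$. Then $U=A\cup B\cup C$ has exactly $ks$ elements, and the number
$\deg(u)$ of triples containing any $u\in U$ is at most $h\le s$.

The initial candidates are $x^*$, the elements of $U$, and dummies. The table
gives the first $K$ positions of the votes, the others being arbitrary. Each
$\bullet$, in each copy of a vote, stands for a different dummy.
\[
\begin{array}{lll}
\text{for} & \text{number of votes} & \text{first $K$ positions}\\ \hline
\text{each }(a,b,c)\in T & 1 & \bullet^{K-3}\;a\;b\;c\\
\text{each }u\in U & s+1-\deg(u) & u\;\bullet^{K-1}\\
x^* & s & x^*\;\bullet^{K-1}
\end{array}
\]
The score of $x^*$ is $s$, each element of $U$ has demand $1$, and each dummy
has demand $0$. Since $|U|=ks$, Lemma~\ref{cover} says that $x^*$ is a possible
cowinner if and only if some choice of prefixes removes every element of $U$
exactly once, and removes no dummy.

As $K,k\ge3$, the list of a triple $(a,b,c)$ begins with $c,b,a$. Given a perfect
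matching, we remove these three entries for each of its triples, and nothing
else. Conversely, take a choice of prefixes as above. It uses only lists of
triples, because all other lists begin with a dummy. Each $a\in A$ is thus
removed from the list of some triple $(a,b,c)$, and $b$ and $c$ are removed with
it. No element is removed twice, so these $|A|$ triples are pairwise disjoint
and form a perfect matching.
\end{proof}

Propositions~\ref{poly} and~\ref{npc} prove Theorem~\ref{main}:
\begin{center}
\begin{tabular}{c|cc}
 & $k\le2$ & $k\ge3$\\ \hline
$K\le2$ & \textsf{P} (Prop.~\ref{poly}) & \textsf{P} (Prop.~\ref{poly})\\
$K\ge3$ & \textsf{P} (Prop.~\ref{poly}) & \np-complete (Prop.~\ref{npc})
\end{tabular}
\end{center}

Two refinements given in \cite{CLMMX} follow as well. First, if $\min(K,k)=1$,
lists have at most one entry. By Lemma~\ref{cover}, $x^*$ is then a possible
cowinner exactly when $d(x)\le f(x)$ for all $x$ and $\sum_x d(x)\le ks$. These
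are the explicit criteria for plurality and for a single new candidate.

Second, for fixed $K\ge3$ and rational $0<\varepsilon<1$, hardness persists when
$k=\Theta(n^{1-\varepsilon})$. Indeed, our reduction is polynomial in $k$ and
produces at most $ks(s+1)+s\le15kh^2$ votes. For
$k=(15h^2)^{\lceil1/\varepsilon\rceil}$, this is at most
$k^{1+\varepsilon}\le k^{1/(1-\varepsilon)}$. Votes that approve only fresh
dummies do not affect the argument, and we add them until
$n=\lceil k^{1/(1-\varepsilon)}\rceil$.

\section{Related work}\label{related}

\subsection{The original proof}

The closest work is \cite{CLMMX}, which contains the only earlier proof of the
full dichotomy that we know of. Several of our ingredients come from it. The
argument that $x^*$ need never lose a point, and the cyclic use of the new
candidates, appear there for 2-approval (Propositions 3 and 4 of that paper). So
do the use of a maximum flow and the preference for pushing a candidate out from
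the last approved position, which lies behind our $r(x)$. The encoding of
triples as votes, with each element one point ahead of $x^*$ and no removal to
spare, is that of its Proposition 6. Its authors also remark that a direct
reduction for all $K,k\ge3$ is possible, but they expect it to be much harder to
read and do not give one.

The simplification comes from three changes.
\begin{itemize}
\item Lemma~\ref{cover} holds for all $K$ and $k$, and discards the positions
that cannot or need not be touched. This makes the reduction from $k=2$ to $K=2$
unnecessary (Proposition 5 and Lemmas 1--3 there), along with the separate
proofs for $K=1$ and $k=1$ (Propositions 1 and 2).
\item For $K=2$, the original proof sorts votes into three priority classes,
justifies the priorities by exchanges, and modifies the profile in two phases
before computing a flow, from which a four-step procedure recovers an extension.
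Lemma~\ref{count} instead bounds the cost of an arbitrary cover directly,
candidate by candidate, and the network is read off the initial profile.
\item Padding the \textsc{3-DM} instance until $|U|=ks$ makes the bound on
removals tight for every $k$. Hence no induction on $k$ or $K$ is needed (Lemmas
4 and 5 there), nor is the bounded-occurrence version of \textsc{3-DM}.
\end{itemize}

\subsection{Other possible winner problems}

For arbitrary partial votes, Betzler and Dorn \cite{BD09} solve plurality and
veto by flows, and show that 2-approval is already \np-complete. Chakraborty and
Kolaitis \cite{CK20} prove that this hardness remains when each voter linearly
orders a subset of the candidates. In their setting the subset may depend on the
voter, whereas here it is always $X$, so their classification does not give
Theorem~\ref{main}. Candidate addition under other rules is studied by Xia, Lang
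and Monnot \cite{XLM11}, and by Baumeister, Roos and Rothe \cite{BRR11}, who also
consider weighted voters.

\section{Conclusion}\label{conclu}

Under $K$-approval, making $x^*$ a cowinner with $k$ new candidates amounts to
meeting demands with prefixes of lists of length at most $\min(K,k)$. Length two
gives a flow problem, and length three suffices to encode 3-dimensional
matching. This explains why the two parameters have the same threshold.

We have not revisited the results of \cite{CLMMX} on other scoring rules, such
as Borda. Lemma~\ref{cover} relies on every approved position being worth the
same, so that the points of the new candidates can be shared out evenly. It
would be interesting to find a comparable reformulation for rules with more than
two score values.

\end{document}
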